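# The Slater Condition for Almost All Data in State-Constrained Semilinear Elliptic Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise state-constrained control of a monotone semilinear elliptic equation with a locally $C^{1,1}$ nonlinearity, in a convex domain of dimension $n\le 3$. The control set is any bounded, convex, weakly-$\star$ closed subset of $L^\infty$. Suppose that the cost is strongly convex in the control, up to a quadratic term in the state. We prove that, for almost every state bound and Gaussian-almost every perturbation of the cost that is linear in the state, all $L^2$-local solutions satisfy the linearized Slater condition and quadratic growth. Moreover, all stationary points are isolated and differentiable with respect to the bound. For tracking costs with a Tikhonov term and convex state constraints, this gives finite element error estimates for almost all data, with no hypothesis on the solution. Without strong convexity we still obtain the Slater condition for convex state constraints, after a suitable Gaussian perturbation that is linear in the control, if $n\le2$ or the control set is a box. An example shows that varying the bound alone is not enough.

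## 1 Introduction

This paper deals with the optimal control of a semilinear elliptic equation under the constraint $g(y(x))\le\delta$. The theory of such problems rests largely on two hypotheses about the unknown solution. The first is the linearized Slater condition, which provides bounded Lagrange multipliers. The second is quadratic growth, usually deduced from a second order condition [8]. Both are assumed in the finite element analysis of Neitzel, Pfefferer and Rösch [19] and in the study of algorithms [17]. For linear equations, convexity makes them accessible and much more is known [10]. For nonlinear equations, Ahmad Ali, Deckelnick and Hinze [1] replace the growth hypothesis by a smallness condition on the adjoint state.

Bonnans and Casas [5], [6], following Clarke [11], proposed to replace the Slater condition by stability of the optimal value with respect to $\delta$. The value is monotone, so stability holds for almost every $\delta$. It gives qualified optimality conditions for global solutions and convergence of the discretizations, without a rate. They also showed that the Slater condition implies stability on the left. We ask whether the stronger hypotheses are themselves true for almost all problems.

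If only $\delta$ varies, the answer is negative. For $-\Delta y+y^3=u$ and a suitable convex control set, the optimal value can be affine on an interval of levels at each of which every solution violates the Slater condition (Theorem 4).

If the cost also varies, the answer is positive. We assume that the nonlinearity is locally $C^{1,1}$ and that the cost satisfies the strong convexity hypothesis **H3)** below, and we add a term $\int_\Omega\xi y\,dx$. For a tracking functional this is a change of the target. For almost every $(\delta,\xi)$, with respect to Lebesgue measure and any nondegenerate Gaussian measure, we prove the following.

- Every $L^2$-local solution satisfies the Slater condition and quadratic growth, and the global solution is unique (Theorem 2).
- Only finitely many stationary points have multipliers below a given bound. They satisfy an error bound and are differentiable with respect to $\delta$ (Theorem 1). The Slater condition and quadratic growth by themselves give in general only Hölder stability of order $1/2$; see [7].
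- For a tracking cost and convex $g$, the discrete stationary points with bounded multipliers converge with a rate. This rate is $h|\log h|$ for the variational discretization with the Laplacian in a smooth domain (Theorem 5).

A different argument gives the Slater condition without **H3)**, and so covers bang-bang problems. It requires a convex $g$, a sufficiently rough Gaussian perturbation linear in the control, and either $n\le2$ or box constraints (Theorem 3).

In finite dimensions, generic qualification and second order conditions go back to Spingarn and Rockafellar [25]. They were obtained for semialgebraic data in [12] and, as regards qualification, with a single scalar parameter in [4]. These works apply Sard-type theorems to the constraints, and Theorem 4 shows that no such theorem holds for the levels of our constraint. We work instead with the set of stationary pairs, which is a Lipschitz manifold after a finite-dimensional reduction.

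Several of our tools come from elsewhere. The parametrization of this manifold is Minty's; see [2], [22], and [13] for its use in generic optimization. The reduction is in the spirit of Smale [24]. The observation that an extremal which is both normal and abnormal is a critical point of the parametrization of extremals is familiar in sub-Riemannian geometry [21].

The paper is organized as follows. Section 2 describes the problem. Section 3 proves the stability of the stationary pairs, and Section 4 derives the optimality conditions. Section 5 contains the example, and Section 6 the error estimates.

## 2 Setting of the control problem

Let $\Omega\subset\mathbb R^n$, $n\le3$, be open, bounded and convex, with boundary $\Gamma$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$. Let
$$Ay=-\sum_{i,j=1}^n\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y,$$
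where $(a_{ij})$ is symmetric, Lipschitz and uniformly elliptic, and $0\le a_0\in L^\infty(\Omega)$. If $0\le c(x)\le C_0$ and $f\in L^2(\Omega)$, the solution $z\in H_0^1(\Omega)$ of $Az+cz=f$ satisfies
$$\|z\|_\infty+\|z\|_{H^2}\le C\|f\|,\qquad \|z\|\le C\|f\|_{L^1},\qquad \|z\|_\infty\le C_q\|f\|_{W^{-1,q}}\quad(q>\max\{n,2\}), \tag{1}$$
with constants depending on $c$ only through $C_0$; see [15], [26].

Let $\phi\in C^1(\mathbb R)$ be nondecreasing, with $\phi(0)=0$ and $\phi'$ locally Lipschitz. The state $y_u\in H^2(\Omega)\cap H_0^1(\Omega)$ is the solution of
$$Ay+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma .$$
Let $K$ be a nonempty, bounded, convex and weakly-$\star$ closed subset of $L^\infty(\Omega)$. It is weakly compact in $L^2(\Omega)$. We fix a bound $M$ for $\|u\|_\infty$ and $\|y_u\|_\infty$ on $K$.

We assume that $g=g_1+g_2$, where $g_1:\mathbb R\to\mathbb R$ is convex and $g_2$ has a locally Lipschitz derivative. When $g$ is said to be convex, we take $g_2=0$. Set
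$$G(u)=\max_{x\in\overline\Omega}g(y_u(x)),\qquad \delta_0=\min_KG,\qquad J(u)=\int_\Omega L(x,y_u,u)\,dx .$$
For $\delta\in\mathbb R$ and $\xi\in L^2(\Omega)$, the control problem is
$$(P_{\delta,\xi})\quad\begin{cases}\text{minimize } J_\xi(u)=J(u)+(\xi,y_u)\\ \text{subject to } u\in K\ \text{ and }\ G(u)\le\delta .\end{cases}$$
Local solutions are always understood in the sense of $L^2(\Omega)$. The first two hypotheses on the Carathéodory function $L$ are those of [5] and are assumed throughout. The third is assumed only where stated.

**H1)** $L(x,\cdot,\cdot)$ is of class $C^1$ and $L(x,y,\cdot)$ is convex.

**H2)** There is $\psi\in L^1(\Omega)$ such that $|L|+|L_y|+|L_u|\le\psi(x)$ for $|y|,|u|\le M$.

**H3)** There are $\nu>0$ and $\psi_1\in L^1(\Omega)$ such that, for $|y|,|y'|,|u|,|u'|\le M$,
$$L(x,y',u')\ge L(x,y,u)+L_y(x,y,u)(y'-y)+L_u(x,y,u)(u'-u)+\tfrac\nu2|u'-u|^2-\psi_1(x)|y'-y|^2 .$$

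All three hold for
$$L=\tfrac12(y-y_d(x))^2+\tfrac\nu2u^2,\qquad y_d\in L^2(\Omega),\quad \nu>0, \tag{2}$$
in which case $\xi$ replaces the target $y_d$ by $y_d-\xi$.

Let $\gamma$ be a centered Gaussian measure on $L^2(\Omega)$ with injective covariance $Q$. Let $\{e_i\}$ be an orthonormal basis with $Qe_i=q_ie_i$, so that $q_i>0$ and $\sum q_i<\infty$. The expression "almost every $(\delta,\xi)$" refers to $d\delta\otimes\gamma$.

For $u,w\in K$, let $z_{u,w}\in H_0^1(\Omega)$ solve $Az+\phi'(y_u)z=w-u$. The linearized cost and constraint are
$$J_\xi'(u)(w-u)=\int_\Omega\big[(L_y(x,y_u,u)+\xi)z_{u,w}+L_u(x,y_u,u)(w-u)\big]dx,$$
$$G_u(w)=\max_{\overline\Omega}\big[g_1(y_u+z_{u,w})+g_2(y_u)+g_2'(y_u)z_{u,w}\big].$$
The function $G_u$ is convex and $G_u(u)=G(u)$.

**Lemma 1** *For $u,w\in K$ and $t\in[0,1]$ we have*
$$\|y_w-y_u\|_{H^2}+|G(w)-G(u)|\le C\|w-u\|, \tag{3}$$
$$\|y_w-y_u-z_{u,w}\|_\infty+|G(w)-G_u(w)|\le C\|y_w-y_u\|_\infty^2, \tag{4}$$
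$$G(u+t(w-u))\le G(u)+t\,(G_u(w)-G(u))+Ct^2. \tag{5}$$
*The maps $u\mapsto y_u\in C(\overline\Omega)$, $G$ and $u\mapsto G_u(w)$ are weakly continuous on $K$, and $J_\xi$ is weakly lower semicontinuous.*

*Proof.* The difference $z=y_w-y_u$ satisfies the two equations
$$Az+cz=w-u,\qquad Az+\phi'(y_u)z=w-u+f, \tag{6}$$
where $c=\int_0^1\phi'(y_u+tz)\,dt\in[0,C]$ and $|f|\le Cz^2$. Thus (3) and (4) follow from (1) and the assumptions on $g$. Together with the convexity of $G_u$ they give (5). The last assertions follow from the compactness of $H^2(\Omega)\subset C(\overline\Omega)$, **H1)** and **H2)**. ■

**Definition 1** *A feasible control $u$ satisfies the Slater condition if $G_u(w)<\delta$ for some $w\in K$. A pair $(u,\lambda)\in K\times[0,\infty)$ is $\epsilon$-stationary for $(P_{\delta,\xi})$ if*
$$G(u)\le\delta+\epsilon,\qquad J_\xi'(u)(w-u)+\lambda\,(G_u(w)-\delta)\ge-\epsilon\quad\forall w\in K. \tag{7}$$
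*For $\epsilon=0$ we speak of a stationary pair, or of a stationary control $u$ with multiplier $\lambda$.*

This Slater condition is the one used in [5], for smooth and for convex $g$. Taking $w=u$ shows that a stationary pair satisfies $\lambda(G(u)-\delta)=0$. By the subdifferential calculus for the convex function $G_u$, stationarity is the usual qualified optimality system. For $g_1=0$ it is [5, (12)–(14)] with $\overline\alpha=1$, the measure being taken on $\overline\Omega$, and $\lambda$ is the total mass of that measure.

**Lemma 2** *A local solution $u$ of $(P_{\delta,\xi})$ is stationary in each of the following cases:*

*(i) it satisfies the Slater condition;*

*(ii) it is a local minimizer of $J_\xi+r(G-\delta)^+$ on $K$ for some $r>0$.*

*Moreover, every stationary pair $(u,\lambda)$ satisfies*
$$\lambda\,(\delta-G_u(w))\le C(1+\|\xi\|)\quad\forall w\in K. \tag{8}$$

*Proof.* In case (i), (5) gives $J_\xi'(u)(w-u)\ge0$ whenever $G_u(w)<\delta$. Taking convex combinations with a Slater point extends this to $G_u(w)\le\delta$. The multiplier rule of convex programming then provides $\lambda$.

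In case (ii), (5) gives $J'_\xi(u)(w-u)+rs\ge0$ for all $w\in K$ and $s\ge0$ with $G_u(w)-\delta\le s$. This convex program in $(w,s)$ is strictly feasible. We apply the same rule and put $s=0$.

Finally, (8) follows from (7) and **H2)**. ■

We shall localize by means of the nonempty sets $K_j=K\cap B_j$. Here $B_j$ runs through the closed balls of $L^2(\Omega)$ with rational radii and centers in a countable dense set. Every local solution is optimal among the feasible elements of some $K_j$ and is interior to the corresponding $B_j$.

## 3 Stability of the stationary pairs of $(P_{\delta,\xi})$

The stability concepts of [5] concern the optimal value. We need one for the whole optimality system.

**Definition 2** *Problem $(P_{\delta,\xi})$ is Lipschitz stable if the following holds for every $\Lambda>0$.*

*(a) It has only finitely many stationary pairs with $\lambda\le\Lambda$.*

*(b) There are $C,\rho_0>0$ with the following property. If $(u,\lambda)$ is $\epsilon$-stationary for $(P_{\delta',\xi'})$, $\lambda\le\Lambda$ and*
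$$\rho:=\sqrt\epsilon+|\delta'-\delta|+\|\xi'-\xi\|\le\rho_0,$$
*then $\|u-\overline u\|+|\lambda-\overline\lambda|\le C\rho$ for some stationary pair $(\overline u,\overline\lambda)$ of $(P_{\delta,\xi})$.*

**Theorem 1** *Assume **H3)**. For almost every $(\delta,\xi)$, problem $(P_{\delta,\xi})$ is Lipschitz stable. Moreover, for each of its stationary pairs $(\overline u,\overline\lambda)$ there are a neighborhood $W$ and an element $(\dot u,\dot\lambda)\in L^2(\Omega)\times\mathbb R$ with the following property. For $\delta'$ near $\delta$, problem $(P_{\delta',\xi})$ has stationary pairs in $W$, and all of them satisfy*
$$(u,\lambda)=(\overline u,\overline\lambda)+(\delta'-\delta)(\dot u,\dot\lambda)+o(|\delta'-\delta|). \tag{9}$$

We first show that the lack of convexity of the Lagrangian is confined to finitely many modes of the state.

**Proposition 1** *Assume **H3)** and let $R>0$. There exist $N\in\mathbb N$ and $\kappa>0$ such that, if $T$ is the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_N\}$, then*
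$$J_\xi(w)+\lambda G(w)\ge J_\xi(u)+J_\xi'(u)(w-u)+\lambda G_u(w)+\tfrac\nu4\|w-u\|^2-\tfrac\kappa2\|T(y_w-y_u)\|^2 \tag{10}$$
*for all $u,w\in K$, $0\le\lambda\le R$ and $\|\xi\|\le R$.*

*Proof.* Integrate **H3)** and use (4) and **H2)**. This gives (10) with its last two terms replaced by $\frac\nu2\|w-u\|^2-C_R\|y_w-y_u\|_\infty^2$.

By (3), it remains to find, for each $\theta>0$, an $N$ such that
$$\|z\|_\infty^2\le\theta\|z\|_{H^2}^2+N\sum_{i\le N}(z,e_i)^2\quad\forall z\in H^2(\Omega).$$
If there were none, we would have functions $z_N$ with $\|z_N\|_\infty=1$, bounded in $H^2(\Omega)$, and with $(z_N,e_i)\to0$ for every $i$. A subsequence would converge uniformly, necessarily to zero, which is impossible. ■

Fix $R$ and the corresponding $T$ and $\kappa$. For $\omega=(\sigma,\eta)\in\mathbb R\times L^2(\Omega)$, with norm $|\omega|=|\sigma|+\|\eta\|$, define
$$\Phi_\omega(w)=J_\eta(w)+\sigma^+G(w)+\tfrac\kappa2\|Ty_w\|^2,\qquad w\in K,$$
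where $\sigma^\pm=\max\{\pm\sigma,0\}$. This function attains its minimum. Let $O$ be the set of those $\omega$ with $\sigma<R$ for which some minimizer $u$ satisfies $\|\eta+\kappa Ty_u\|<R$.

**Proposition 2** *Assume **H3)**. The set $O$ is open. For $\omega\in O$ the minimizer $U(\omega)$ of $\Phi_\omega$ is unique. The maps $U$ and*
$$\Pi(\omega)=\big(G(U(\omega))+\sigma^-,\ \eta+\kappa Ty_{U(\omega)}\big)$$
*are Lipschitz on $O$. If $\|\xi\|<R$, then $\omega\mapsto(U(\omega),\sigma^+)$ is a bijection from $\Pi^{-1}(\delta,\xi)$ onto the set of stationary pairs of $(P_{\delta,\xi})$ with $\lambda<R$. Its inverse is*
$$(u,\lambda)\mapsto(\lambda+G(u)-\delta,\ \xi-\kappa Ty_u). \tag{11}$$

*Proof.* Let $u\in K$, $\lambda=\sigma^+$ and $\xi=\eta+\kappa Ty_u$. Expanding the square gives
$$\Phi_\omega(w)-\Phi_\omega(u)=J_\xi(w)-J_\xi(u)+\lambda(G(w)-G(u))+\tfrac\kappa2\|T(y_w-y_u)\|^2 .$$
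Put $D(w)=J_\xi'(u)(w-u)+\lambda(G_u(w)-G(u))$. If $u$ minimizes $\Phi_\omega$, this identity and (5) give $D\ge0$ on $K$. Since $\sigma^+\sigma^-=0$, the pair $(u,\lambda)$ is then stationary for the data $(G(u)+\sigma^-,\xi)$.

On the other hand, whenever $\lambda\le R$ and $\|\xi\|\le R$, (10) yields
$$\Phi_\omega(w)-\Phi_\omega(u)\ge D(w)+\tfrac\nu4\|w-u\|^2\quad\forall w\in K. \tag{12}$$
This proves uniqueness for $\omega\in O$. It also shows that a stationary control minimizes $\Phi_\omega$ when $\omega$ is given by (11), because then $\sigma^+=\lambda$ and $\sigma^-=\delta-G(u)$. The assertion on the bijection follows.

By (3), $\Phi_\omega-\Phi_{\omega'}$ is Lipschitz on $K$ with constant $C(|\sigma^+-\sigma'^+|+\|\eta-\eta'\|)$. Let $\omega\in O$, let $\omega'$ be arbitrary and let $u'$ minimize $\Phi_{\omega'}$. Then (12) with $w=u'$ gives
$$\|u'-U(\omega)\|\le C|\omega'-\omega|. \tag{13}$$
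Hence $O$ is open, and $U$ and $\Pi$ are Lipschitz. ■

*Proof of Theorem 1.* **Step 1: the exceptional set.** Let $F=\mathbb R\times\operatorname{span}\{e_1,\dots,e_N\}$. Since $\Pi(\omega)-\omega\in F$, the map $\Pi$ sends the part of $O$ in any translate of $F$ into the same translate.

Call $\omega\in O$ regular if $\sigma\ne0$, the restrictions of $U$ and $\Pi$ to $\omega+F$ are differentiable at $\omega$, and the derivative of $\Pi$ is an automorphism of $F$. The set $S$ of the remaining points is Borel, because differentiability of a Lipschitz map along $F$ can be tested with countably many difference quotients.

We apply Rademacher's theorem, which is valid for maps with values in a Hilbert space, and the area formula in dimension $N+1$. They show that $\Pi(S)$ meets every translate of $F$ in a Lebesgue null set. The set $\Pi(S)$ is analytic, hence measurable. The measure $\gamma$ is the product of an absolutely continuous measure on $\operatorname{span}\{e_1,\dots,e_N\}$ and a measure on its orthogonal complement. By Fubini's theorem, $\Pi(S)$ is a null set. We discard these sets for $R=1,2,\dots$

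**Step 2: finiteness.** Let $d=(\delta,\xi)$ be one of the remaining data. Given $\Lambda$, choose an integer $R>\max\{\Lambda,\|\xi\|\}+2$ and put
$$Z=\{\omega\in O\cap(d+F):\ \sigma\le R-1,\ |\Pi(\omega)-d|\le1\}.$$
This set is bounded by the definition of $\Pi$, and closed by (13). Hence it is compact.

Every $\overline\omega\in Z_0:=Z\cap\Pi^{-1}(d)$ is regular, so
$$|\omega-\overline\omega|\le C|\Pi(\omega)-d| \tag{14}$$
for $\omega\in d+F$ near $\overline\omega$. Thus $Z_0$ is compact and discrete, hence finite, and (a) of Definition 2 follows from Proposition 2. By compactness, every $\omega\in Z$ with $|\Pi(\omega)-d|$ small enough satisfies (14) for some $\overline\omega\in Z_0$.

**Step 3: the error bound.** Let $(u,\lambda)$ be as in (b), with $\rho\le1$. Set $s=\delta'-G(u)$ and $m=\min\{\lambda,s\}$. From (7) we have $s\ge-\epsilon$ and $\lambda s\le\epsilon$, so $|m|\le\sqrt\epsilon$. Define
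$$\omega=(\lambda-s,\ \xi-\kappa Ty_u)\in d+F,\qquad \omega'=(\lambda,\ \xi'-\kappa Ty_u).$$
The first component $\sigma$ of $\omega$ satisfies $\sigma^+=\lambda-m\le\Lambda+1$ and $\sigma^-=s-m$.

Let $w$ minimize $\Phi_\omega$. By (12) and (7),
$$\Phi_{\omega'}(w)-\Phi_{\omega'}(u)\ge\tfrac\nu4\|w-u\|^2-(1+\Lambda)\epsilon .$$
The left-hand side is at most $C\rho\|w-u\|$, because $\Phi_{\omega'}-\Phi_\omega$ has Lipschitz constant $C\rho$. Therefore $\|w-u\|\le C\rho$. For small $\rho$ it follows that $\omega\in O$, that $w=U(\omega)$, and that
$$|\Pi(\omega)-d|=|G(w)-G(u)+\delta'-\delta-m|+\kappa\|T(y_w-y_u)\|\le C\rho .$$
Step 2 provides $\overline\omega\in Z_0$ with $|\omega-\overline\omega|\le C\rho$. The pair $(U(\overline\omega),\overline\sigma^+)$ has the property required in (b).

**Step 4: differentiability.** Let $\overline\omega$ correspond to $(\overline u,\overline\lambda)$, with $\Lambda>\overline\lambda$. Let $H$ be the derivative of $\Pi$ at $\overline\omega$ along $F$, and put $d'=(\delta',\xi)$. On $d+F$ we have
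$$\omega-H^{-1}(\Pi(\omega)-d')=\overline\omega+H^{-1}(d'-d)+o(|\omega-\overline\omega|).$$
For $\delta'$ near $\delta$, the left-hand side maps the closed ball of center $\overline\omega$ and radius $2\|H^{-1}\|\,|\delta'-\delta|$ into itself. Brouwer's theorem gives a solution of $\Pi(\omega)=d'$ in this ball.

By (14), every solution near $\overline\omega$ satisfies $\omega=\overline\omega+H^{-1}(d'-d)+o(|\delta'-\delta|)$. By (11), every stationary pair of $(P_{\delta',\xi})$ near $(\overline u,\overline\lambda)$ comes from such a solution. Since $U$ and $\sigma^+$ are differentiable at $\overline\omega$, (9) follows. ■

**Remark 1** *In Step 3 the second inequality of (7) is used for a single $w$, a minimizer of $\Phi_\omega$. This $w$ is stationary for the perturbation $\xi+\kappa T(y_w-y_u)$ and some level, with multiplier at most $\Lambda+1$. In (b) it is therefore enough to test (7) with controls that are stationary for problems whose perturbation and multiplier are bounded by a constant depending only on $\xi$ and $\Lambda$.*

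## 4 Optimality conditions

Our main result is the following.

**Theorem 2** *Assume **H3)**. For almost every $(\delta,\xi)$ with $\delta\ge\delta_0$:*

1. *Every local solution of $(P_{\delta,\xi})$ is stationary.*
2. *Every stationary control satisfies the Slater condition, and its multiplier $\lambda$ is unique.*
3. *For every local solution $\overline u$ there are $c,r>0$ such that*
$$J_\xi(u)\ge J_\xi(\overline u)+c\|u-\overline u\|^2\quad\text{for all feasible }u\text{ with }\|u-\overline u\|\le r. \tag{15}$$
4. *The global solution is unique.*

*Proof.* We work outside the null set of Theorem 1.

**1.** This is a localized form of the argument in [5, Propositions 1 and 7]. The functions
$$V_j(\delta,\xi)=\inf\{J_\xi(u):u\in K_j,\ G(u)\le\delta\}$$
are lower semicontinuous, and nonincreasing in $\delta$. By the theorems of Lebesgue and Fubini, the following holds for almost every $(\delta,\xi)$. For each $j$ with $V_j(\delta,\xi)<\infty$ there is $r_j>0$ such that $V_j(\delta+s,\xi)\ge V_j(\delta,\xi)-r_js$ for small $s\ge0$.

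Let $\overline u$ be a local solution, optimal in $K_j$ and interior to $B_j$. For $u\in K$ near $\overline u$ and $s=(G(u)-\delta)^+$ we get
$$J_\xi(u)\ge V_j(\delta+s,\xi)\ge J_\xi(\overline u)-r_js.$$
Lemma 2(ii) applies.

**2.** Let $(u,\lambda)$ be stationary. If the Slater condition fails, then $G_u\ge\delta$ on $K$, so $(u,\lambda+t)$ is stationary for every $t\ge0$. This contradicts (a) of Definition 2. For the same reason the multipliers of $u$, which form an interval, reduce to one point.

**3.** By part 2, Lemma 1 and (8), there is a closed ball $B$ centered at $\overline u$ with these properties:

- $\overline u$ is optimal among the feasible controls in $B$;
- all these controls satisfy the Slater condition;
- the stationary controls of $(P_{\delta,\xi'})$ in $B$ have multipliers bounded by some $\Lambda$, whenever $\|\xi'-\xi\|\le1$.

By (a), we may shrink $B$ so that $\overline u$ is the only stationary control of $(P_{\delta,\xi})$ in it. Then $\overline u$ is the only minimizer in the concentric ball $B'$ of half the radius, since any other would be a local solution.

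For $\theta>0$, let $u_\theta$ minimize $J_\xi(u)-\frac\theta2\|y_u-y_{\overline u}\|^2$ among the feasible controls in $B'$. As $\theta\to0$ we have $J_\xi(u_\theta)\to J_\xi(\overline u)$, and hence $u_\theta\rightharpoonup\overline u$. Inequality (10) and the stationarity of $\overline u$ give, for every feasible $u$,
$$J_\xi(u)-J_\xi(\overline u)\ge\tfrac\nu4\|u-\overline u\|^2-\tfrac\kappa2\|y_u-y_{\overline u}\|^2. \tag{16}$$
So the convergence is strong, and $u_\theta$ is interior to $B'$ for small $\theta$.

A concave function lies below its tangents. Therefore $u_\theta$ is a local solution of $(P_{\delta,\xi_\theta})$, where $\xi_\theta=\xi-\theta(y_{u_\theta}-y_{\overline u})$. By Lemma 2(i) it is stationary, with multiplier at most $\Lambda$. By (b), it lies within distance $C\|\xi_\theta-\xi\|$ of a stationary control of $(P_{\delta,\xi})$, which for small $\theta$ must be $\overline u$. Thus
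$$\|u_\theta-\overline u\|\le C\theta\|u_\theta-\overline u\|,$$
and $u_\theta=\overline u$ for small $\theta$. This means that $J_\xi(u)-J_\xi(\overline u)\ge\frac\theta2\|y_u-y_{\overline u}\|^2$ for feasible $u\in B'$. Combining this with (16) gives (15).

**4.** The optimal value is concave in $\xi$. Hence its partial derivatives in all the directions $e_i$ exist for almost every $(\delta,\xi)$. They equal $(e_i,y_u)$ for every global solution $u$. The optimal state is therefore unique, and it determines the control. ■

In the rest of this section we drop **H3)**. Proposition 1 is then unavailable, and we perturb the cost by a term linear in the control. Write $|v|_Q^2=(Qv,v)$.

**Theorem 3** *Let $g$ be convex. Suppose that one of the following holds:*

*(i) $n\le2$, and $q=3$;*

*(ii) $n=3$, $K=\{u:a\le u\le b\}$ with $a,b\in L^\infty(\Omega)$, and $q=2$.*

*Suppose also that*
$$\|A^{-1}v\|_{L^q}\le C|v|_Q\quad\forall v\in L^2(\Omega). \tag{17}$$
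*Then, for almost every $\delta$ and $\gamma$-almost every $\zeta$, the Slater condition holds at every local solution of*
$$\text{minimize } J(u)+(\zeta,u)\quad\text{subject to } u\in K,\ G(u)\le\delta. \tag{18}$$

In case (i) one can take $Q=A^{-3/2}$, since $D(A^{1/4})=[L^2,H_0^1]_{1/2}\subset L^3$. In case (ii) one can take $Q=A^{-2}$. Both operators are of trace class in the respective dimensions.

The proof compares two estimates for a decrease of the level by $s$. For almost all data the solution moves by $o(\sqrt s)$. At a control that violates the Slater condition, such a decrease requires a move of at least $c\sqrt s$.

The first estimate is a dimension-free relative of Krylov's differentiability theorem for functions that are convex in one variable and monotone in another [18]. For a fixed feasible set, Ota [20] bounds the distance between $s$-optimal points by $O(\sqrt s)$ in mean square. Here the feasible set moves, and the small $o$ is essential. The truncation device in the proof comes from the theory of equations with measure data [3].

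**Proposition 3** *Fix $j$ and consider (18) with $K_j$ in place of $K$. For each $\delta\ge\min_{K_j}G$, its solution $u_\delta(\zeta)$ is $\gamma$-almost surely unique. For almost every $\delta>\min_{K_j}G$,*
$$\frac{|u_{\delta-s}-u_\delta|_Q^2}{s}\longrightarrow0\quad\text{in probability as }s\searrow0 .$$

*Proof.* Write $\zeta=\sum\sqrt{q_i}\,t_ie_i$, where the $t_i$ are independent standard normal variables. Let $\partial_i=\partial/\partial t_i$ and $\nabla=(\partial_i)_i$. For a Lipschitz function $f$ on $L^2(\Omega)$ these derivatives exist almost surely, and $|\partial_if|\le C\sqrt{q_i}$.

The optimal value $V_\delta(\zeta)$ is concave and Lipschitz in $\zeta$. Almost surely, $\partial_iV_\delta=\sqrt{q_i}\,(u,e_i)$ for every solution $u$. This proves uniqueness. It also gives $|\nabla W|=|u_{\delta-s}-u_\delta|_Q$ for $W=V_{\delta-s}-V_\delta$.

Let $f\ge0$ be bounded and Lipschitz. Integration by parts in $t_i$ and concavity give $\mathbb E[\partial_iV_\delta\,\partial_if]\ge\mathbb E[f\,t_i\,\partial_iV_\delta]$. Summing over $i$,
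$$\mathbb E\langle\nabla V_\delta,\nabla f\rangle\ge\mathbb E[f\,(\zeta,u_\delta)].$$
For an arbitrary bounded Lipschitz $f$, we apply this to $\|f\|_\infty\pm f$ and obtain
$$|\mathbb E\langle\nabla V_\delta,\nabla f\rangle|\le C_0\|f\|_\infty, \tag{19}$$
where $C_0=2\max_K\|u\|\;\mathbb E\|\zeta\|$ does not depend on $\delta$.

By monotonicity in $\delta$ and Fubini's theorem, for almost every $\delta$ the quotient $W/s$ converges almost surely to a finite limit $r(\zeta)$. Given $\theta>0$, choose a bounded Lipschitz function $\tilde r$ with $\gamma(|r-\tilde r|\ge\theta/2)<\theta$. The event $E_s=\{|W-s\tilde r|<\theta s\}$ has probability at least $1-2\theta$ for small $s$.

Let $f$ be the truncation of $W-s\tilde r$ at the levels $\pm\theta s$. Then $\nabla f=1_{E_s}(\nabla W-s\nabla\tilde r)$ almost surely. We use (19) for $\delta$ and for $\delta-s$, and then Young's inequality, to get
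$$\mathbb E\big[1_{E_s}|\nabla W|^2\big]\le4C_0\theta s+s^2\,\mathbb E|\nabla\tilde r|^2 .$$
Hence $\limsup_{s\searrow0}\mathbb E\min\{1,|\nabla W|^2/s\}\le(4C_0+2)\theta$, and $\theta$ is arbitrary. ■

**Proposition 4** *Under the assumptions of Theorem 3, let $\delta>g(0)$ and let $u$ be a feasible control that violates the Slater condition. Then there is $C$ such that*
$$G(w)\ge\delta-C|w-u|_Q^2\quad\forall w\in K.$$

*Proof.* Put $v=w-u$ and $z=y_w-y_u$. By (6), $(A+c)(z-A^{-1}v)=-cA^{-1}v$. So (1) and (17) give $\|z\|_{L^q}\le C|v|_Q$, and it suffices to prove
$$G(w)\ge\delta-C\|z\|_{L^q}^2. \tag{20}$$
By assumption, $G_u\ge\delta=G(u)$ on $K$.

In case (i) we have $L^{3/2}\subset W^{-1,6}$. Therefore (1) and (6) give
$$|G(w)-G_u(w)|\le C\|z-z_{u,w}\|_\infty\le C\|z^2\|_{L^{3/2}},$$
which implies (20).

Consider case (ii). Since $u$ minimizes $G_u$ on $K$, the convex function $y\mapsto\max g(y)$ on $C(\overline\Omega)$ has a subgradient $\mu$ at $y_u$ with $\int z_{u,w}\,d\mu\ge0$ for all $w\in K$. Let $t_-<0<t_+$ be the endpoints, possibly infinite, of the interval $\{g\le\delta\}$. The subgradient inequality shows that $\mu^\pm$ are supported in the disjoint compact subsets $\{y_u=t_\pm\}$ of $\Omega$.

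Let $p$ be the Green potential of $\mu$ for $A+\phi'(y_u)$. Then $\int p(w-u)\ge0$ for all $w\in K$. As $K$ is a box, $pv\ge0$ almost everywhere. The subgradient inequality and (6) now give
$$G(w)-\delta\ge\int z\,d\mu\ge I-C\int_\Omega|p|z^2,\qquad I:=\int_\Omega|p||v|\le C. \tag{21}$$

Let $\pi(x)=\int|x-x'|^{-1}d|\mu|(x')$. This function is superharmonic in $\mathbb R^3$ and belongs to $L^2(\Omega)$. The Green function is at most $C|x-x'|^{-1}$, and on compact subsets of $\Omega$ it is at least $c|x-x'|^{-1}$; see [26]. In particular $|p|\le C\pi$. The open set $D=\{\pi>k\}$ lies within distance $\|\mu\|/k$ of the support of $\mu$. Since the supports of $\mu^+$ and $\mu^-$ are separated, for large $k$ we have $D\subset\Omega$ and $|p|\ge k/C$ on $D$. The constants below do not depend on $k$.

Write $z=z_1+z_2$, where $z_1\in H_0^1(\Omega)$ solves $(A+c)z_1=1_Dv$ with the coefficient $c$ of (6). By (1), $\|z_1\|_\infty\le C$ and $\|z_1\|\le C\|v\|_{L^1(D)}\le CI/k$. Hence
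$$\int_\Omega\pi z_1^2\le CI/k .$$

In $D$ we have $(A+c)z_2=0$. With $r(x)=\operatorname{dist}(x,\mathbb R^3\setminus D)$, the local boundedness estimate [14, Theorem 8.17] gives
$$z_2(x)^2\le C\,r(x)^{-3}\int_{B(x,r(x)/2)}z_2^2 .$$
If $|x-x'|<r(x)/2$, then $r(x')<\frac32r(x)$ and $|x-x'|<r(x')$. By Fubini's theorem,
$$\int_D\pi z_2^2\le C\int_Dz_2(x')^2\,r(x')^{-3}\Big(\int_{B(x',r(x'))}\pi\Big)dx'.$$
The inner ball is contained in a ball of twice the radius, centered at a point where $\pi\le k$. By the mean value inequality, the inner integral is at most $Ck\,r(x')^3$. Since $\pi\le k$ outside $D$, we conclude that
$$\int_\Omega\pi z_2^2\le Ck\|z_2\|^2\le Ck\|z\|^2+CI/k .$$
Thus (21) becomes $G(w)-\delta\ge(1-C/k)I-Ck\|z\|^2$. Fixing a large $k$ gives (20). ■

*Proof of Theorem 3.* Take $\delta>\delta_0$ different from all the numbers $\min_{K_j}G$ and outside the exceptional sets of Proposition 3. Note that $\delta_0\ge g(0)$. For each $j$ with $\min_{K_j}G<\delta$, choose a sequence $s_k\searrow0$ along which the convergence in Proposition 3 is almost sure.

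For almost every $\zeta$, each local solution of (18) coincides with $u_\delta(\zeta)$ for one of these $j$. If it violated the Slater condition, Proposition 4 would give
$$s_k\le\delta-G(u_{\delta-s_k})\le C|u_{\delta-s_k}-u_\delta|_Q^2=o(s_k),$$
which is impossible. ■

**Remark 2** *We do not know whether Theorem 3 holds for every convex $K$ when $n=3$. Without **H3)** we make no claim about quadratic growth.*

## 5 The exceptional levels

We now show that neither parameter can be frozen in Theorem 2. Up to an affine term and a change of scale, every bounded monotone right-continuous function is a value function, even for a model equation. The construction borrows the idea of Whitney's function that is not constant on a set of critical points [27].

**Theorem 4** *Let $\Omega$ be the unit ball, $A=-\Delta$, $\phi(y)=y^3$, $g(y)=|y|$ and $L=(y^2+u^2)/2$. There are constants $\alpha,\beta>0$ and $J_0$ with the following property. For every nondecreasing right-continuous $f:[0,1]\to[0,1]$ there is a compact convex set $K$ of smooth functions, of dimension at most five, such that $\delta_0=1$ and*
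$$\inf(P_{1+\alpha t,\,0})=J_0-\beta\,\frac{t+f(t)}2\qquad\forall t\in[0,1].$$
*For each of these levels, the Slater condition fails at every global solution.*

*Proof.* **Step 1: a family on which $G$ is strongly concave.** Let $y^0=1-|x|^2$, $u^0=2n+(y^0)^3$ and $J_0=J(u^0)$. For a smooth radial $v$, let $z_v\in H_0^1(\Omega)$ solve $-\Delta z+3(y^0)^2z=v$.

The linear forms $v\mapsto z_v(0)$ and $v\mapsto J'(u^0)v=\int(y^0z_v+u^0v)$ are independent. Indeed, both are positive at $v=1$. For compactly supported $z_v$, the second is the integral of $z_v$ against a smooth function, so it is not a nonzero multiple of the first. Choose a five-dimensional space $X$ of smooth radial functions on which they remain independent.

The map $u\mapsto y_u\in C^2(\overline\Omega)$ is smooth on $u^0+X$ near $u^0$. There $y_u$ is radial and concave, so $G(u)=y_u(0)$. Moreover $G''(u^0)(v,v)=\tilde z(0)$, where $\tilde z\in H_0^1(\Omega)$ solves
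$$-\Delta\tilde z+3(y^0)^2\tilde z=-6y^0z_v^2 .$$
By the strong maximum principle this number is negative for $v\ne0$. Hence, on a small ball $B\subset u^0+X$ centered at $u^0$,
$$G(u')\le G(u)+G'(u)(u'-u)-c\|u'-u\|^2,\qquad|J(u')-J(u)-J'(u)(u'-u)|\le C\|u'-u\|^2. \tag{22}$$
Choose a linear map $\ell:X\to\mathbb R^3$ such that
$$u\mapsto\big(G(u)-1,\ J_0-J(u),\ \ell(u-u^0)\big)$$
is a system of coordinates near $u^0$.

**Step 2: the control set.** For $d\in\{0,\dots,7\}$ let $b(d)\in\{0,1\}^3$ be its vector of binary digits. Consider the compact set
$$\Sigma=\Big\{(\tau,\chi)=\Big(\sum_{k\ge1}d_k8^{-k},\ \sum_{k\ge1}(2/5)^kb(d_k)\Big):\ d_k\in\{0,\dots,7\}\Big\}.$$
Its first coordinate takes every value in $[0,1]$. If two digit sequences first differ at the index $k$, then $|\tau-\tau'|\le8^{1-k}$ and $|\chi-\chi'|\ge\frac13(2/5)^k$. Therefore $|\tau-\tau'|\le72|\chi-\chi'|^2$ on $\Sigma$.

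Extend $f$ by $f(1)$ for $t>1$. Put $S(t)=(t+f(t))/2$ and $\Theta(\tau)=\min\{t\ge0:S(t)\ge\tau\}$. The function $\Theta$ is $2$-Lipschitz on $\mathbb R$, $\Theta(0)=0$, and for $t\ge0$
$$\Theta(S(t))=t,\qquad \Theta(\tau)\le t\iff\tau\le S(t). \tag{23}$$

Let $K^0$ be the set of controls with coordinates $(\alpha\Theta(\tau),\beta\tau,\beta\chi)$, where $(\tau,\chi)\in\Sigma$. We fix $\beta$ so small that $K^0$ is a well-defined subset of $B$ for all $\alpha\le\beta$. Its elements satisfy
$$|\tau-\tau'|\le C_1\|u-u'\|^2, \tag{24}$$
with $C_1$ independent of $\alpha$ and $f$. Let $K$ be the convex hull of $K^0$.

**Step 3: the value function.** Write $u\in K$ as a convex combination $\sum m_iu_i$ of elements of $K^0$, with parameters $\tau_i$. Put
$$s=\sum m_i\|u_i-u\|^2,\qquad \overline\tau=\sum m_i\tau_i,\qquad \tau(u)=(J_0-J(u))/\beta.$$
By (24), $\sum m_i|\tau_i-\overline\tau|\le\sum m_im_j|\tau_i-\tau_j|\le2C_1s$. By (22),
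$$|\tau(u)-\overline\tau|\le Cs/\beta,\qquad G(u)\ge1+\alpha\sum m_i\Theta(\tau_i)+cs .$$
Choose $\alpha\le\beta$ with $2\alpha(2C_1+C/\beta)\le c/2$. Then
$$G(u)\ge1+\alpha\,\Theta(\tau(u))+\tfrac c2s. \tag{25}$$
In particular $G\ge1$ on $K$, and equality holds at the element of $K^0$ with $\tau=0$. So $\delta_0=1$.

Let $\delta=1+\alpha t$ with $t\in[0,1]$. By (25) and (23), every feasible control satisfies $\tau(u)\le S(t)$. Equality is attained at a feasible element of $K^0$, which proves the formula for the value. For any global solution, (25) then forces $s=0$. So it belongs to $K^0$ and satisfies $G(u)=\delta$.

**Step 4: failure of the Slater condition.** For $u,u'\in K^0$, (22) and (24) give
$$G'(u)(u'-u)\ge(c-2\alpha C_1)\|u'-u\|^2\ge0 .$$
By linearity, $G'(u)(w-u)\ge0$ for all $w\in K$. Consequently $G_u(w)\ge y_u(0)+z_{u,w}(0)\ge G(u)$ on $K$. ■

**Remark 3** *For $f=0$ the problem is strongly stable, in the sense of [5], at every $\delta\in(1,1+\alpha)$, and yet the Slater condition fails. So the cost must be perturbed in Theorem 2.*

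*If $f$ jumps at some $t\in(0,1)$, the jump of the value persists for all small $\xi$. By [5, Proposition 4], the Slater condition then fails at this level for a set of $\xi$ of positive measure. So the level must be perturbed too.*

*Finally, $f$ may be chosen to jump on a given countable set, or to have infinite derivative on a given null set. Thus the exceptional sets in [5, Proposition 1] cannot be reduced.*

## 6 Finite element approximations of $(P_{\delta,\xi})$

In this section $L$ is given by (2), $g$ is convex, and $\Omega$ is polyhedral or has a $C^2$ boundary. As in [5], we take quasi-uniform triangulations of inscribed polyhedra $\Omega_h$. We denote by $V_h\subset H_0^1(\Omega)$ the space of continuous piecewise linear functions that vanish outside $\Omega_h$.

Let $R_h$ be the Ritz projection for $A$, and let $r_h$ be the smallest number such that
$$\|z-R_hz\|_\infty\le r_h\|Az\|_\infty\qquad\text{for all }z\in H_0^1(\Omega)\text{ with }Az\in L^\infty(\Omega).$$
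The classical estimate
$$\|z-R_hz\|_\infty\le Ch^{2-n/2}\|z\|_{H^2}, \tag{26}$$
for which see [9], shows that $r_h\to0$. If $A=-\Delta$ and $\Gamma$ is smooth, then $r_h\le Ch^2|\log h|^2$. This follows from the quasi-optimality of $R_h$ in $L^\infty$ up to a logarithm [23] and the bound $\|z\|_{W^{2,p}}\le Cp\|\Delta z\|_{L^p}$ with $p=|\log h|$.

Let $y_h(u)\in V_h$ be the Galerkin approximation of $y_u$. Let $z^h_{u,w}\in V_h$ be the Galerkin solution of $Az+\phi'(y_h(u))z=w-u$. Substituting them for $y_u$ and $z_{u,w}$ defines $J_\xi^h$, its derivative, $G^h$ and $G^h_u$. The discrete problem is
$$(P^h_{\delta,\xi})\quad\begin{cases}\text{minimize } J^h_\xi(u)\\ \text{subject to } u\in K_h\ \text{ and }\ G^h(u)\le\delta .\end{cases}$$
By convexity of $g$, the constraint need only be imposed at the nodes. Discrete stationary pairs are defined by (7) with $\epsilon=0$, these functions and the set $K_h$. We consider two choices of $K_h$.

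**(V)** The variational discretization [16]: $K$ is arbitrary and $K_h=K$. We put $I_h=\mathrm{Id}$ and $\epsilon_h=r_h$.

**(C)** Piecewise constant controls, as in [5]. Here $K=\{a\le u\le b\}$ with constants $a<b$, and $K_h$ consists of the elements of $K$ that are constant on the cells of a partition of $\Omega$. The cells are assumed to have diameter $O(h)$ and to satisfy the $L^s$ Poincaré inequalities with constants $O(h)$. We let $I_h$ be the cellwise average, fix $q>\max\{n,2\}$ and put $\epsilon_h=r_h+h^{1+2/q}$.

**Theorem 5** *In cases (V) and (C), the following holds for almost every $(\delta,\xi)$ with $\delta\ge\delta_0$.*

1. *For every $\Lambda$ there are $C,h_0>0$ such that, for $h\le h_0$, each discrete stationary pair with $\lambda_h\le\Lambda$ satisfies*
$$\|u_h-\overline u\|+|\lambda_h-\overline\lambda|\le C\sqrt{\epsilon_h} \tag{27}$$
*for some stationary pair $(\overline u,\overline\lambda)$ of $(P_{\delta,\xi})$.*
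2. *Every local solution $\overline u$ is the center of a ball which, for small $h$, contains local solutions of $(P^h_{\delta,\xi})$. All discrete local solutions in this ball are stationary and satisfy (27) with this $\overline u$.*
3. *For small $h$, problem $(P^h_{\delta,\xi})$ has global solutions. All of them satisfy (27) with $\overline u$ the global solution of $(P_{\delta,\xi})$.*

*Proof.* We take data for which Theorems 1 and 2 hold. We first check that
$$\|y_h(u)-y_u\|_\infty+\|z^h_{u,w}-z_{u,w}\|_\infty\le Cr_h\quad\forall u,w\in K. \tag{28}$$
Modify $\phi$ outside $[-M-1,M+1]$ so that it is globally Lipschitz and still nondecreasing. Test the difference of the state equations with $e=y_h(u)-R_hy_u$. Monotonicity gives $\|e\|\le Cr_h$. Since
$$e=R_hA^{-1}\big(\phi(y_u)-\phi(y_h(u))\big),$$
(1) and (26) give $\|e\|_\infty\le Cr_h$. In particular, the modification of $\phi$ has no effect for small $h$. The same two steps apply to $z^h_{u,w}-R_hz_{u,w}$, because $\phi'(y_h(u))-\phi'(y_u)=O(r_h)$. This proves (28).

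Consequently the discrete cost, the discrete constraint and their linearizations differ from the continuous ones by $O(r_h)$, uniformly on $K$.

**1.** In case (V), (28) shows that $(u_h,\lambda_h)$ is $C\epsilon_h$-stationary for $(P_{\delta,\xi})$. So (27) follows from Theorem 1.

In case (C), Remark 1 allows us to test (7) only with controls $w$ that are stationary for problems with bounded perturbations and multipliers. Such a control has the form $w=\min\{b,\max\{a,-p/\nu\}\}$, where $Ap+\phi'(y_w)p$ is a measure of uniformly bounded mass. Testing with truncations of $p$, after regularizing the measure, gives $\int_{\{|p|<k\}}|\nabla p|^2\le Ck$. Thus $\|\nabla w\|\le C$.

It follows that $\|w-I_hw\|\le Ch$ and, since $w$ is bounded, that $\|w-I_hw\|_{L^q}\le Ch^{2/q}$. As $w-I_hw$ has zero mean on every cell, $\|w-I_hw\|_{W^{-1,q}}\le Ch^{1+2/q}$. By (1),
$$\|z_{u_h,w}-z_{u_h,I_hw}\|_\infty\le Ch^{1+2/q}.$$
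Moreover $(u_h,w-I_hw)=0$. The discrete inequality tested with $I_hw\in K_h$ therefore gives (7) for $w$, with $\epsilon=C\epsilon_h$. Again (27) follows.

**2.** Let $w\in K$ satisfy $G_{\overline u}(w)<\delta$. Choose $\theta>0$ and a closed ball $B$ centered at $\overline u$ such that:

- (15) holds in $B$;
- $G_u(w)\le\delta-2\theta$ for all $u\in K\cap B$;
- $\overline u$ is the only stationary control in the ball of twice the radius.

For small $h$ we have $G_u^h(I_hw)\le\delta-\theta$ on $K_h\cap B$. The proof of Lemma 2 then shows that the discrete local solutions in $B$ are stationary, with multipliers bounded independently of $h$. Part 1 applies to them, and the stationary control it provides must be $\overline u$.

It remains to prove existence. For small $t>0$, the control $u_t=\overline u+t(w-\overline u)$ satisfies $G(u_t)<\delta$ by (5). Hence, for small $h$, $I_hu_t$ is feasible for the discrete problem and lies in $B$. Let $u_h$ minimize the discrete cost among the discretely feasible controls in $B$. Comparing with $I_hu_t$, and letting first $h$ and then $t$ tend to zero, we get
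$$\limsup_{h\to0}J_\xi(u_h)\le J_\xi(\overline u).$$
The weak limit points of $\{u_h\}$ are feasible and lie in $B$, so by (15) they equal $\overline u$. The convergence of the costs gives $\|u_h\|\to\|\overline u\|$, and so the convergence is strong. Thus $u_h$ is interior to $B$ for small $h$, and it is a discrete local solution.

**3.** Repeat the last argument without the restriction to $B$, using the uniqueness of the global solution $\overline u$. It shows that discrete global solutions exist and that every sequence of them converges strongly to $\overline u$. Part 2 concludes the proof. ■

**Remark 4** *For $A=-\Delta$ and smooth $\Gamma$, the error in (27) is $O(h|\log h|)$ in case (V). In case (C) it is $O(h^s)$ for every $s<1$ if $n\le2$, and for every $s<5/6$ if $n=3$. No enlargement of the state bound is needed. The constants depend on $(\delta,\xi)$, and the proof does not bound them or decide whether a given pair of data is exceptional.*
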